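# Squared ReLU networks can detect every model-free static arbitrage, ReLU networks cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neufeld and Sester proved that a single neural network, with strikes and bid and ask prices as inputs, can find all static arbitrage above a prescribed magnitude. This holds for every continuous non-polynomial activation function. We ask whether the threshold can be removed, and show that the answer depends on the activation. For ReLU, ELU and all analytic activations it cannot, even in a market with one stock and one call option. For squared ReLU, hard-swish and softsign it can, in every market with piecewise affine payoffs. For call markets we determine the minimal depth for every spline activation, as well as the profit that can be guaranteed. If the lowest derivative of the activation that jumps is the $k$-th, the best possible guarantee on an arbitrage of magnitude $\varepsilon$ is of order $\varepsilon^{2k+2}$. General maps of the same smoothness achieve $\varepsilon^{k+1}$.

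## 1. Introduction

Whether a given list of option quotes admits static arbitrage is a classical question. For call options, Carr and Madan (2005) and Davis and Hobson (2007) answer it in terms of call spreads and butterflies. Cousot (2007) and Gerhold and Gülüm (2020) include bid-ask spreads. Cohen, Reisinger and Wang (2020) repair inconsistent quotes by linear programming, while Neufeld, Papapantoleon and Xiang (2023) treat multi-asset piecewise affine payoffs by cutting planes.

Neufeld and Sester (2023), cited below as [NS], replace such procedures by a neural network that maps strikes and prices to a trading strategy. They prove two detection theorems. In the first, arbitrage of any size is found, but the network depends on the market. In the second, one network serves all markets, but success is guaranteed only above a magnitude $\varepsilon>0$ fixed in advance. Recently, Kratsios et al. (2026) addressed the complementary task of building networks whose predicted prices are certain to be free of arbitrage.

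In this paper we ask whether one network can output an arbitrage in *every* market that admits one. We call such a network an *exact detector*. The table summarizes our answer for call markets in which some asset carries at least three options. Its last column is the best order of profit that one network can guarantee, as $\varepsilon\downarrow0$, when a profit of $\varepsilon$ is available.

| Activation | Exact detector | Fewest hidden layers | Guaranteed profit |
|---|---|---|---|
| ReLU, leaky ReLU, ELU, SELU | none | | |
| tanh, sigmoid, softplus, GELU, SiLU | none | | |
| hard-swish | exists | 3 | $\varepsilon^4$ |
| squared ReLU | exists | 3 | $\varepsilon^6$ |
| $(t^+)^k$, $k\ge3$ | exists | 2 | $\varepsilon^{2k+2}$ |
| softsign | exists | not determined | $\varepsilon^6$ |

Existence extends to all piecewise affine payoffs, such as basket, spread and best-of options. There the network can also be made $\varepsilon$-optimal, and it does not trade when there is no arbitrage. For these payoffs and activations, this strengthens both detection theorems of [NS].

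Much is known about the exact representation of a *prescribed* piecewise affine or piecewise polynomial function. We refer to Arora et al. (2018), Li, Tang and Yu (2020), Brunck et al. (2026), Hu, Jin and Xu (2026), and the preprint arXiv:2612.12557. A detector, in contrast, may choose freely among all arbitrage strategies, and our lower bounds must exclude every choice.

The main idea is to study the detector on a family of markets in the closure of the set of markets with arbitrage. There, continuity forces two of its positions to vanish on one side of a quadric, and to be nearly in the proportions of a butterfly on the other side. The quadric is curved because the strikes are inputs, which is a distinctive feature of [NS]. For fixed strikes a ReLU network suffices.

Section 2 contains the setting and the main results. Section 3 gives an explicit detector for call markets. Section 4 states the technical result behind the lower bounds for networks. All proofs are in Section 5.

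## 2. Exact detection of static arbitrage strategies

### 2.1. Setting

We use the market of [NS]. The terminal stock prices $S$ lie in $\mathcal S\subseteq[0,\infty)^d$. There are $N=\sum_i n_i$ options, with payoffs $\Psi_i(S,K_{i,j})\ge0$, ask prices $\pi^+_{i,j}$ and bid prices $\pi^-_{i,j}$, where $1\le i\le N_\Psi$ and $1\le j\le n_i$. A market is a point
$$x=(K,\pi)\in X:=[0,\overline K]^N\times[0,\overline\pi]^{2N}.$$
A strategy $z=(a,h)\in\mathbb R\times[0,\infty)^{2N}$ consists of cash $a$, long positions $h^+$ and short positions $h^-$. Its payoff and price are
$$\mathcal I_S(K,z)=a+\sum_{i,j}(h^+_{i,j}-h^-_{i,j})\Psi_i(S,K_{i,j}),\qquad f(\pi,z)=a+\sum_{i,j}(h^+_{i,j}\pi^+_{i,j}-h^-_{i,j}\pi^-_{i,j}).$$
We fix $\underline a<0<\overline H$ and put
$$\Gamma(K)=\{z\in[\underline a,\infty)\times[0,\overline H]^{2N}:\ \mathcal I_S(K,z)\ge0\text{ for all }S\in\mathcal S\},\qquad V(x)=\min_{z\in\Gamma(K)}f(\pi,z).$$
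The set $\Gamma(K)$ is closed and convex. It contains $0$, so $V\le0$. It also contains a small positive multiple of every strategy with non-negative payoff. An *arbitrage* is a strategy $z\in\Gamma(K)$ with $f(\pi,z)<0$.

**Definition 2.1.** A continuous map $\Phi:X\to\mathbb R^{1+2N}$ is an *exact detector* if $\Phi(x)$ is an arbitrage whenever $V(x)<0$. Its *guaranteed profit* is
$$\delta_\Phi(\varepsilon)=\inf\{-f(\pi,\Phi(x)):\ x\in X,\ V(x)\le-\varepsilon\}.$$

Nothing is required of $\Phi$ in markets without arbitrage.

In a *call market*, $\mathcal S=[0,M]^d$ with $0<\overline K\le M$, and $\Psi_i(S,K)=(S_i-K)^+$ for $1\le i\le d$. A stock is a call with strike $0$. In call markets we always list strikes in increasing order, that is, we replace $X$ by the subset where $K_{i,1}\le\dots\le K_{i,n_i}$ for all $i$. Our negative results then hold a fortiori for unordered strikes.

### Neural networks

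As in [NS], a network with $l\ge1$ hidden layers is a map $A_l\circ\varphi\circ\dots\circ\varphi\circ A_0$. The $A_i$ are affine, and the activation $\varphi$ is continuous, non-polynomial and applied componentwise.

We call $\varphi$ *piecewise analytic* if finitely many knots divide $\mathbb R$ into closed intervals, on each of which $\varphi$ agrees with a function, called a *piece*, that is real-analytic near that interval. If such a $\varphi$ is not analytic, its *order* is the least $k\ge1$ for which $\varphi^{(k)}$ jumps at some knot. A piecewise analytic activation is

- a *spline of degree $r$* if its pieces are polynomials, with largest degree $r$;
- of *exponential type* if each piece has the form $\alpha+\beta t+\sum_j\gamma_je^{\lambda_jt}$, with a finite sum;
- of *rational type* if all pieces are rational, and at least one is a polynomial of degree at least two or has the form $\alpha+\beta/(t-t_0)$ with $\beta\neq0$.

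ReLU, leaky ReLU, ELU and SELU are of exponential type. Squared ReLU $(t^+)^2$ and hard-swish $t\min\{(t+3)^+,6\}/6$ are splines of degree two, of orders two and one respectively. Softsign $t/(1+|t|)$ is of rational type and order two. An activation of rational type is never analytic, since it would then be a polynomial or have a real pole.

### 2.2. Main results

We work under the following assumption, which implies [NS, Assumption 2.3] and covers call markets.

**Assumption 2.2.** The set $\mathcal S$ is non-empty. For each $i$, the set $\mathcal S\times[0,\overline K]$ is a finite union of compact polytopes, on each of which $\Psi_i$ is affine.

**Theorem 2.3 (A single network can detect every arbitrage).** *Let $\varphi$ be of rational type and let $\varepsilon>0$. There is a network $\Phi$ such that for all $x\in X$:*

1. *if $V(x)<0$, then $\Phi(x)$ is an arbitrage;*
2. *if $V(x)=0$, then $\Phi(x)=0$;*
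3. *$f(\pi,\Phi(x))\le V(x)+\varepsilon$.*

For the most common activations, already the first property is out of reach.

**Theorem 2.4 (ReLU networks always miss an arbitrage).** *Consider a call market with $n_1\ge2$. If $\varphi$ is real-analytic or of exponential type, then no network, of any width or depth, is an exact detector.*

For splines, the required depth depends only on the degree.

**Theorem 2.5 (Minimal depth).** *Consider a call market with $n_1\ge2$, and let $\varphi$ be a spline of degree $r$. Some network is an exact detector if and only if $r\ge2$. The least number of hidden layers of such a network is three if $r=2$, and two if $r\ge3$.*

We next determine how much of a small arbitrage an exact detector can collect.

**Theorem 2.6 (Optimal guaranteed profit).** *Consider a call market with $n_1\ge3$, and let $\varphi$ be piecewise analytic of order $k$.*

1. *For every network $\Phi$ that is an exact detector, there is $C<\infty$ such that $\delta_\Phi(\varepsilon)\le C\varepsilon^{2k+2}$ for all small $\varepsilon>0$.*
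2. *If $\varphi$ is of rational type, there are $c>0$ and a network $\Phi$ that is an exact detector with $\delta_\Phi(\varepsilon)\ge c\,\varepsilon^{2k+2}$ for all small $\varepsilon>0$.*

These networks belong to the class $C^{k-1,1}$ of maps whose derivatives of order $k-1$ are locally Lipschitz. Smoothness explains only half of the exponent.

**Proposition 2.7.** *For each $k\ge1$ there are $c>0$ and an exact detector $\Phi\in C^{k-1,1}$ with $\delta_\Phi(\varepsilon)\ge c\,\varepsilon^{k+1}$ for all $\varepsilon>0$. In call markets with $n_1\ge2$, this order is optimal in $C^{k-1,1}$.*

**Remark 2.8.**

(i) As in [NS], the set $X$ contains markets in which a bid exceeds the corresponding ask. If $d\ge2$ and $n_2\ge2$, our negative results also hold for detectors that are required to work only when $\pi^-\le\pi^+$. See Remark 5.3.

(ii) The proof of Theorem 2.4 also covers ReLU networks followed by an analytic output map, such as the tanh and sigmoid outputs suggested in [NS, Section 3].

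(iii) These are worst-case statements in exact arithmetic. They do not say how often a trained network errs on market data. Theorem 2.3 comes with no polynomial bound on the size of the network.

## 3. An explicit detector for call markets

For call markets, an exact detector can be written down without training. Fix an asset, omit its index, and let $n$ be its number of options. Add a fictitious option $n+1$ with strike $M$ and with bid and ask $0$. Its payoff vanishes on $\mathcal S$, so positions in it are discarded. The *elementary strategies* are the classical ones:

- **(E1)** For $1\le j\le l\le n$: buy option $j$ and sell option $l$.
- **(E2)** For $1\le l<m\le n+1$: sell option $l$, buy option $m$, and hold cash $K_m-K_l$.
- **(E3)** For $1\le j<l<m\le n+1$: buy $K_m-K_l$ units of option $j$, sell $K_m-K_j$ units of option $l$, and buy $K_l-K_j$ units of option $m$.

Each has non-negative payoff. Each has at most three non-zero entries, and these are non-negative and affine in $K$. Let $\mathcal Z$ be the collection of elementary strategies of all assets, and define
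$$\Phi_k(K,\pi)=\gamma\sum_{z\in\mathcal Z}\Big(\big(-f(\pi,z(K))\big)^+\Big)^k\,z(K).\tag{3.1}$$
Here $\gamma>0$ is so small that all positions are at most $\overline H$ on $X$.

**Proposition 3.1.** *Consider any call market and let $k\ge1$.*

1. *The map $\Phi_k$ is an exact detector and vanishes where $V=0$. Moreover,*
$$\delta_{\Phi_k}(\varepsilon)\ge\gamma\Big(\frac{\varepsilon}{3N\overline H}\Big)^{2k+2}\qquad\text{for }0<\varepsilon\le3N\overline H.$$
2. *If $\varphi$ is of rational type and order $k$, then $\Phi_k$ agrees on $X$ with a network with $O(\sum_in_i^3)$ neurons. If $\varphi$ is a spline of degree $r\geq 2$, three hidden layers suffice, and two suffice when $r\ge3$.*

The experiments in [NS] use $d=5$ and $n_i=11$. For a call market of this size, (3.1) has $5(66+66+220)=1760$ terms.

**Remark 3.2.** For fixed $K$, the map $\pi\mapsto\Phi_1(K,\pi)$ is a ReLU network with one hidden layer. Thus Theorem 2.4 is caused by the variable strikes. Its proof lets only one strike vary.

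## 4. Networks that vanish on one side of a quadric

### 4.1. Setting

Write $\xi=(u,v,p,q)$, and let
$$\Omega=\{\xi\in\mathbb R^4:\ 0<v<u,\ 0<p<u,\ q>0\},\qquad B(\xi)=uq-vp.$$
In our application, $u$ and $v$ are differences of strikes, $p$ and $q$ are option prices, and $-B$ is the price of a butterfly. We consider a set $D\subseteq\Omega$ and a continuous map $G=(g,s):\mathbb R^4\to\mathbb R^2$.

**Assumption 4.1.** There is a continuous function $\omega:(0,1)\to(0,\infty)$ such that, on $D$,

(i) $G=0$ where $B<0$;

(ii) $s>0$ and $\displaystyle|ug-vs|\le\omega(p/u)\,\frac Bu\,s$ where $B>0$.

### 4.2. Main technical result

**Theorem 4.2.** *Let Assumption 4.1 hold.*

1. *Suppose that $D$ is relatively open in the hyperplane $\{u=M\}$ and meets $\{B=0\}$. Then $G$, as a function of $(v,p,q)$ on this hyperplane, is none of the following:*
   - *(a) a map that is analytic outside finitely many planes;*
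   - *(b) a network with an activation of exponential type;*
   - *(c) a network with two hidden layers whose activation is a spline of degree two.*
2. *Suppose that $D$ is the intersection of $\Omega$ with a neighbourhood of $0$, and that $G$ is a network with a piecewise analytic activation of order $k$. Then there is $\xi\in\Omega$ with $B(\xi)>0$ and*
$$G(w\xi)=O(w^{2k+1})\qquad\text{as }w\downarrow0.$$

The model for part 2 is $G=(B^+)^k(v,u)$. The factor $B^k$, of degree $2k$, is forced by smoothness. One further degree is needed because the direction $(v,u)$ varies.

## 5. Proofs and auxiliary results

Let $\mu$ be a probability measure on $\mathcal S$, and put $e_{i,j}=\int\Psi_i(S,K_{i,j})\,d\mu$. Then every strategy satisfies
$$f(\pi,z)=\int\mathcal I_S(K,z)\,d\mu+\sum_{i,j}h^+_{i,j}(\pi^+_{i,j}-e_{i,j})+\sum_{i,j}h^-_{i,j}(e_{i,j}-\pi^-_{i,j}).\tag{5.1}$$

### 5.1. Proofs of Section 2

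The first lemma is well known for powers of ReLU; see Li, Tang and Yu (2020).

**Lemma 5.1.** *Let $\varphi$ be of rational type and order $k$.*

1. *On any compact set, the real-valued networks form an algebra that contains the polynomials and is closed under $F\mapsto(F^+)^k$.*
2. *If $\varphi$ is a spline of degree $r$, then on any compact set one hidden layer suffices for each polynomial of degree at most $r$, and for $t\mapsto(t^+)^k$.*

*Proof.* Suppose a piece is a polynomial of degree $r\ge2$. On a subinterval, its small translates span all univariate polynomials of degree at most $r$. An affine change of variable extends this to any compact interval. Powers of affine functions then give all multivariate polynomials of degree at most $r$, with one hidden layer.

Suppose instead that a piece is $\alpha+\beta/(t-t_0)$. By scaling, $1/t$ is a network with one hidden layer near any non-zero point. With $\iota(t)=1/(1-t)$, we have near $t=2$
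$$t=\frac1{1/t}=\iota(\iota(\iota(t))),\qquad\Big(t+\frac12\Big)^2=\frac14+\Big(\frac1t-\frac1{t+1}\Big)^{-1}.$$
The last formula is a case of Hua's identity. Now rescale, using $(t_1+\lambda t)^2+(t_1-\lambda t)^2=2t_1^2+2\lambda^2t^2$. On any compact interval we obtain the square, and the identity with any number $l\ge2$ of hidden layers.

In both cases, networks can therefore be padded to a common depth and added. They can be multiplied by polarization.

Finally, let $\varphi^{(k)}$ jump at $\tau$. Write $\varphi(\tau+t)=P_\pm(t)/T(t)$ for small $\pm t\ge0$, with polynomials $P_\pm,T$ and $T(0)\ne0$. Near $0$,
$$T(t)\varphi(\tau+t)-P_-(t)=\mathbf 1_{\{t>0\}}(P_+-P_-)(t),$$
and the lowest term of $P_+-P_-$ has degree $k$. By the invertibility of Vandermonde matrices, a linear combination of positive dilates of this function equals $(t^+)^k$ near $0$. Homogeneity extends this to any compact interval. For splines we may take $T=1$, so one hidden layer suffices. ∎

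The next proof uses the *finiteness theorem*: every open semialgebraic subset of $\mathbb R^n$ is a finite union of sets $\{P_1>0,\dots,P_m>0\}$ with polynomials $P_i$ (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). Its use for making algebraic certificates continuous follows Delzell, González-Vega and Lombardi (1993).

*Proof of Theorem 2.3.* **Step 1: finitely many formulas for an optimizer.** The set $\mathcal S\times[0,\overline K]^N$ is a finite union of polytopes $\{(S,K):AS\le b(K)\}$, with $b$ affine, on each of which all $N$ payoffs are affine. For fixed $K$, it suffices to check $\mathcal I_S\ge0$ at the vertices of their fibres. Each such vertex solves a non-singular subsystem of $AS=b(K)$. Hence it is the value of one of finitely many affine functions of $K$.

Thus there is a finite list of inequalities, affine in $z$ with coefficients polynomial in $K$, such that each $\Gamma(K)$ is defined by a sublist. The polyhedron $\Gamma(K)$ contains no line, so $V(x)$ is attained at a vertex $z^*$. By Cramer's rule, $z^*=R(K)/\Delta(K)$, where $\Delta(K)\ne0$ and $(R,\Delta)$ belongs to a fixed finite list of polynomial maps.

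**Step 2: an exact detector.** Call $z=(a,h)$ *strict at $x$* if all entries of $h$ are positive, $\min_S\mathcal I_S(K,z)>0$, and $f(\pi,z)<0$. The strategy $z^\circ=(1,\dots,1)$ has payoff $1$ and price at most $\Lambda=1+N\overline\pi$. If $V(x)<0$, it follows that
$$\Delta(K)^2\Big(z^*-\frac{f(\pi,z^*)}{2\Lambda}z^\circ\Big)$$
is strict at $x$. For each pair $(R,\Delta)$ this expression is polynomial in $x$. We obtain finitely many polynomial maps $z_\nu$ such that the sets
$$U_\nu=\{x\in X:\ z_\nu(x)\text{ is strict at }x\}$$
have union exactly $\{V<0\}$.

Each $U_\nu$ is relatively open in $X$, because the payoffs are continuous and $\mathcal S$ is compact. It is semialgebraic by the Tarski–Seidenberg theorem. The finiteness theorem, applied to $U_\nu\cup(\mathbb R^{3N}\setminus X)$, gives
$$U_\nu=X\cap\bigcup_i\bigcap_j\{P_{\nu ij}>0\}.$$
Put
$$\lambda_\nu=\sum_i\prod_j(P_{\nu ij}^+)^k,\qquad\Phi'=\gamma\sum_\nu\lambda_\nu z_\nu .$$
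On $X$, the function $\lambda_\nu$ is positive on $U_\nu$ and zero elsewhere. For small $\gamma>0$, the map $\Phi'$ respects the bounds $\underline a$ and $\overline H$. It therefore has properties 1 and 2, and it is a network by Lemma 5.1.

**Step 3: near-optimality.** By [NS, Proposition 2.7], there is a network $\Phi''$ with $\Phi''(x)\in\Gamma(K)$ and $F(x):=f(\pi,\Phi''(x))\le V(x)+\varepsilon/2$ on $X$.

Let $\theta$ be the distribution function of a sum of $k$ independent uniform variables on $[0,\varepsilon/(2k)]$. It is a linear combination of translates of $(t^+)^k$. By Lemma 5.1,
$$\Phi=\chi\Phi''+(1-\chi)\Phi',\qquad\chi=\theta(-F),$$
is a network, and $\Phi(x)\in\Gamma(K)$ by convexity.

We have $\chi>0$ only where $F<0$, so properties 1 and 2 persist. If $V\le-\varepsilon$, then $\chi=1$ and property 3 holds. Otherwise, $f(\pi,\Phi)\le0\le V+\varepsilon$. ∎

For the negative results we construct *test markets* $x(\xi)$ in two cases.

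- **Case I ($n_1\ge2$).** Let $\kappa=M$ and $D=\{\xi\in\Omega:\ u=M,\ v>M-\overline K,\ p<\overline\pi/2,\ q<\overline\pi\}$. The *marked option* is option $n_1$ on the first asset.
- **Case II ($n_1\ge3$).** Let $\kappa=\overline K$ and $D=\{\xi\in\Omega:\ u<\kappa,\ p<\overline\pi/2,\ q<\overline\pi\}$. The marked option is option $n_1-1$ on the first asset. Option $n_1$ has strike $\kappa$, and its bid and ask are $0$.

In both cases, the marked option has strike $\kappa-v$, bid $q$ and ask $\overline\pi$. The options preceding it have strike $\kappa-u$, and their bids and asks equal $p$. All options on other assets have strike $0$, and their bids and asks equal a fixed $s_0\in(0,\min\{M,\overline\pi\})$.

The map $\xi\mapsto x(\xi)$ is affine and sends $D$ into $X$. The two sets $D$ are as required in parts 1 and 2 of Theorem 4.2, respectively.

**Lemma 5.2.** *Let $\Phi$ be an exact detector. In the strategy $\Phi(x(\xi))$, let $s(\xi)$ be the short position in the marked option, and let $g(\xi)$ be the total net position in the options preceding it. Then $G=(g,s)$ satisfies Assumption 4.1 on $D$. Where $B>0$, we also have*
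$$V(x(\xi))=-\overline H\,\frac Bu,\qquad-f\big(\pi,\Phi(x(\xi))\big)\le\frac Bu\,s(\xi).\tag{5.2}$$

*Proof.* Put $t=p/u$ and $\eta=q-tv=B/u$. Let $\mu$ give mass $1-t$ to $S'=(\kappa-u,s_0,\dots,s_0)$ and mass $t$ to $S''=(\kappa,s_0,\dots,s_0)$. Every unmarked option has bid and ask equal to its expected payoff. The marked option has expected payoff $tv<\overline\pi/2$.

For a strategy with long position $b$ and short position $s$ in the marked option, (5.1) reads
$$f=(1-t)\mathcal I_{S'}+t\,\mathcal I_{S''}+b(\overline\pi-tv)-\eta s.\tag{5.3}$$

Raising the bid of the first option by any small amount creates an arbitrage. Since $\Phi$ is continuous and $\Gamma(K)$ is closed, $\Phi(x(\xi))$ lies in $\Gamma(K)$ and has price $f\le0$ for *every* $\xi\in D$. For this strategy, the first three terms of (5.3) are non-negative and their sum is at most $\eta s$. Moreover,
$$\mathcal I_{S''}-\mathcal I_{S'}=ug+(b-s)v.$$
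Hence
$$0\le|ug-vs|\le\mathcal I_{S'}+\mathcal I_{S''}+bv\le\omega(t)\,\eta s,\qquad\omega(t):=\frac1{1-t}+\frac1t+\frac{2M}{\overline\pi}.$$
If $\eta<0$, this forces $s=0$ and then $g=0$.

Let $\eta>0$. Buy $v/u$ units of the first option and sell the marked option. In Case II, also buy $1-v/u$ units of option $n_1$. The payoff is non-negative by convexity in the strike, and the price is $-\eta$. Thus $V\le-\overline H\eta$.

On the other hand, (5.3) gives $f\ge-\eta s\ge-\overline H\eta$ for every strategy in $\Gamma(K)$. This proves (5.2). Since $\Phi$ is exact, it also gives $s(\xi)>0$. ∎

**Remark 5.3.** The test markets satisfy $\pi^-\le\pi^+$. Other quotes were used only to approximate them by markets with arbitrage. If $d\ge2$ and $n_2\ge2$, give the last option on the second asset a strike $\kappa'\in(0,\min\{s_0,\overline K\})$, and bid and ask $s_0-\kappa'$. Then (5.3) is unchanged. Lowering both of these quotes creates an arbitrage: buy the call, sell the stock and hold cash $\kappa'$. This proves Remark 2.8(i).

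If $\Phi$ is a network, then $G$ is a network with the same activation and depth.

*Proof of Theorem 2.4.* Apply Lemma 5.2 in Case I. Analytic activations contradict Theorem 4.2(1a), and activations of exponential type contradict Theorem 4.2(1b). A ReLU network followed by an analytic map also falls under (1a). ∎

*Proof of Theorem 2.5.* Splines of degree one are of exponential type, so Theorem 2.4 applies to them. A spline network with one hidden layer is analytic outside finitely many planes, so it is excluded by Lemma 5.2 and Theorem 4.2(1a). For $r=2$, two hidden layers are excluded by Theorem 4.2(1c). Proposition 3.1 gives the matching constructions. ∎

*Proof of Theorem 2.6.* Part 2 follows from Proposition 3.1. For part 1, apply Lemma 5.2 in Case II, and take $\xi$ from Theorem 4.2(2). Let $\eta=B(\xi)/u>0$. By (5.2), the market $x(w\xi)$ has $V=-\overline H\eta w$ for small $w>0$. The profit of $\Phi$ in this market is at most
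$$\eta w\,s(w\xi)=O(w^{2k+2}).$$
Now choose $w=\varepsilon/(\overline H\eta)$. ∎

*Proof of Proposition 2.7.* We use a covering of Whitney type, with distances in the maximum norm. There is $L>0$ such that the payoffs and the price of any strategy with $h\le\overline H$ are $L$-Lipschitz in $x$. Adding cash to restore feasibility shows that $V$ is $2L$-Lipschitz.

For $j\in\mathbb Z$, put $r_j=2^{-j}/(8L)$. Let $Y_j$ be a maximal $r_j/2$-separated subset of
$$X_j=\{x\in X:\ 2^{-j}\le|V(x)|<2^{1-j}\}.$$
These sets are empty for all sufficiently negative $j$. For $y\in Y_j$, let $z_y$ be an optimal strategy at $y$ with additional cash $2^{-j}/8$. The $z_y$ are uniformly bounded. In every market within distance $r_j$ of $y$, the strategy $z_y$ is feasible and has price at most $-\frac342^{-j}$.

Take a smooth function $\psi\ge0$ that is supported in the unit ball and equals $1$ on the ball of radius $1/2$. Define
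$$\Phi(x)=\gamma\sum_j\sum_{y\in Y_j}r_j^k\,\psi\Big(\frac{x-y}{r_j}\Big)z_y.$$
If the supports belonging to $y\in Y_j$ and $y'\in Y_{j'}$ meet, with $j\le j'$, then $|V(y)-V(y')|\le2^{-j-1}$, and so $j'\le j+2$. Thus the supports have bounded overlap. The derivatives of order less than $k$ of the series converge uniformly, and those of order $k$ of its partial sums are uniformly bounded. Hence $\Phi\in C^{k-1,1}$.

For small $\gamma$ the weights sum to at most one, so $\Phi(x)\in\Gamma(K)$. On $X_j$ the profit is at least $\frac34\gamma r_j^k2^{-j}\ge c|V|^{k+1}$.

For optimality, use Case I with $v,p$ fixed and $q=vp/M+\eta$. For an exact detector in $C^{k-1,1}$, the position $s$ vanishes for $\eta<0$, so $s=O(\eta^k)$. Now apply (5.2). ∎

### 5.2. Proofs of Section 3

We need a quantitative form of the consistency conditions of Davis and Hobson (2007) and Cousot (2007).

**Lemma 5.4.** *Let $0<\delta\le1$. If all elementary strategies have price at least $-\delta^2$, then $V\ge-2N\overline H\delta$.*

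*Proof.* Fix an asset and an option $l\le n$, and put $y_l=\pi_l^--2\delta$. We claim that there is a line $\ell_l$ through $(K_l,y_l)$, with slope in $[-1,0]$, such that $\ell_l(K_j)\le\pi_j^+$ for all $j\le n+1$.

Since $\delta^2\le\delta$, the strategies (E1) and (E2) give
$$\pi_j^+\ge y_l+\delta\quad(j\le l),\qquad\pi_m^+\ge y_l+\delta-(K_m-K_l)\quad(m>l).\tag{5.4}$$
This settles the options with strike equal to $K_l$. For the others, put $\sigma_j=(\pi_j^+-y_l)/(K_j-K_l)$. The slope must be at least $\sigma_j$ when $K_j<K_l$, and at most $\sigma_m$ when $K_m>K_l$. For such $j$ and $m$, (5.4) gives $\sigma_j\le0$ and $\sigma_m\ge-1$. It remains to show that $\sigma_j\le\sigma_m$.

If $K_m-K_j\le\delta$, then $\sigma_m\ge0$ by (5.4). Otherwise, let $P$ be the price of the strategy (E3) for $j,l,m$. Then
$$(K_l-K_j)(K_m-K_l)(\sigma_m-\sigma_j)=P+2\delta(K_m-K_j)>0.$$
This proves the claim.

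The function $c=\max\{0,\ell_1,\dots,\ell_n\}$ is convex, has slopes in $[-1,0]$, and vanishes at $M$. Define a probability measure $\nu$ on $[0,M]$ by $\nu((t,M])=-c'(t+)$ for $0\le t<M$. Then $c(t)=\int(S-t)^+d\nu$ on $[0,M]$, and
$$\pi_l^--2\delta\le c(K_l)\le\pi_l^+\qquad(l\le n).$$
Let $\mu$ be the product of these measures over all assets. By (5.1), every $z\in\Gamma(K)$ has price at least $-2N\overline H\delta$. ∎

*Proof of Proposition 3.1.* We have $\Phi_k(x)\in\Gamma(K)$ and
$$-f(\pi,\Phi_k(x))=\gamma\sum_{z\in\mathcal Z}\Big(\big(-f(\pi,z(K))\big)^+\Big)^{k+1}.$$
If $V=0$, no elementary strategy has negative price, so $\Phi_k=0$. If $V\le-\varepsilon$, Lemma 5.4 with $\delta=\varepsilon/(3N\overline H)$ yields an elementary strategy of price less than $-\delta^2$. This proves part 1.

For part 2, the entries of $\Phi_k$ are sums of $O(\sum_in_i^3)$ terms in total, each of the form $(P^+)^k\ell$. Here $P$ is a polynomial of degree at most two, $\ell\ge0$ is affine, and both involve at most six inputs. Lemma 5.1 represents each term by a network of bounded size.

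For splines, the first hidden layer computes $P$ and $\ell$, the second computes $(P^+)^k$ and $\ell$, and the third multiplies them.

If $r\ge3$, the first layer can compute $P\cdot(\ell+j)$ for $j=0,\dots,k$. The second then computes
$$\big((P\cdot(\ell+j))^+\big)^k=(P^+)^k(\ell+j)^k.$$
Since $\ell$ is a linear combination of the functions $(\ell+j)^k$, two hidden layers suffice. Hu, Jin and Xu (2026) use powers of positive affine functions in a similar way. ∎

### 5.3. Proofs of Section 4

#### 5.3.1. Auxiliary results

We use the following theorem of Borel (1897); see Yang and Yi (2003, Theorem 1.51).

> Let $F_0,\dots,F_m$ be entire functions on $\mathbb C$ whose pairwise differences are non-constant. If $P_0,\dots,P_m$ are polynomials with $\sum_iP_ie^{F_i}\equiv0$, then all $P_i$ vanish.

The same holds on $\mathbb C^2$, by restriction to a generic line through $0$. Henson and Rubel (1984) apply such results to identities between nested exponentials.

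Let $\mathcal E_0$ be the space of affine functions of $(v,p,q)\in\mathbb C^3$. Let $\mathcal E_{l+1}$ be the linear span of $\mathcal E_0$ and $\{e^F:F\in\mathcal E_l\}$. These spaces increase with $l$. Write $\widetilde F(v,p)=F(v,p,vp/M)$.

**Lemma 5.5.** *If $F\in\mathcal E_l$ and $\widetilde F\equiv0$, then $F\equiv0$.*

*Proof.* For $l=0$, this is the linear independence of $1,v,p,vp$.

Let $F\in\mathcal E_{l+1}$. Collecting terms, write $F=\ell+\sum_{i=1}^mc_ie^{F_i}$, where $\ell$ is affine and the functions $F_0:=0,F_1,\dots,F_m\in\mathcal E_l$ have non-constant pairwise differences. The induction hypothesis, applied to $F_i-F_j$ minus a constant, shows that $\widetilde F_i-\widetilde F_j$ is non-constant for $i\ne j$. If $\widetilde F\equiv0$, Borel's theorem gives $c_i=0$ for all $i$, and $\widetilde\ell\equiv0$. Hence $F\equiv0$. ∎

A map $G$ is a *selection* of finitely many maps $G_j$ if it agrees at each point with one of them. We call $j$ *active* at $\xi$ if $\xi$ lies in the closure of the interior of $\{G=G_j\}$. The following facts are standard; compare Scholtes (2012).

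**Lemma 5.6.**

1. *Let $G$ be a network with a piecewise analytic activation of order $k$. Then $G\in C^{k-1}$, and on a neighbourhood of any point it is a selection of finitely many analytic maps $G_j$. At each point of that neighbourhood some index is active. If $j$ is active at $\xi$, then $\partial^\nu G(\xi)=\partial^\nu G_j(\xi)$ for $|\nu|<k$.*
2. *On a convex set, a continuous selection of finitely many $L$-Lipschitz maps is $L$-Lipschitz.*

*Proof.* For part 1, note that $\varphi\in C^{k-1}$, and that near any point $\varphi$ is a selection of at most two analytic functions. Induction over the layers gives the first assertion. The sets $\{G=G_j\}$ form a finite relatively closed cover, so the union of their interiors is dense. Hence some index is active at each point. The derivatives agree by continuity.

For part 2, fix a point $y$. By continuity, the selection $F$ uses near $y$ only maps that agree with $F$ at $y$. Hence $|F(y')-F(y)|\le L|y'-y|$ for $y'$ near $y$. Applying this along segments proves the claim. ∎

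#### 5.3.2. Proof of Theorem 4.2

*Proof of part 1.* We work in the variables $(v,p,q)$. The surface $Z=\{B=0\}$ is the graph $q=vp/M$. Every ball centred on $Z$ meets both $\{B<0\}$ and $\{B>0\}$. An entire function either vanishes on all of $Z$ or only on a nowhere dense subset of $Z$.

(a) No plane contains $Z$. Hence some ball in $D$, centred on $Z$, avoids the finitely many planes. On this ball $s$ is analytic and vanishes on an open subset, so it vanishes identically. This contradicts Assumption 4.1(ii).

(b) By induction over the layers, $s$ is a selection of finitely many functions in some $\mathcal E_l$. By Lemma 5.5, there is $\xi_0\in Z\cap D$ at which none of these functions vanishes, except the zero function. Assumption 4.1(i) gives $s(\xi_0)=0$. By continuity, only the zero function can be selected near $\xi_0$. This contradicts Assumption 4.1(ii).

(c) Write $G=c_0+\sum_jc_j\varphi(F_j)$, where $c_j\in\mathbb R^2$ and each $F_j$ has one hidden layer. As in (a), there is a ball $U\subseteq D$, centred on $Z$, on which all $F_j$ are polynomials of degree at most two.

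Let $\tau$ be a knot. If the polynomial $F_j-\tau$ vanishes on $Z$, it is divisible by $B$, so $F_j=\tau+\gamma_jB$ for a constant $\gamma_j$. For all other pairs $(j,\tau)$, we may move the centre along $Z$ and shrink $U$ so that $F_j\ne\tau$ on $U$. After shrinking once more,
$$G=P+R_\pm(B)\qquad\text{on }U\cap\{\pm B>0\},$$
where $P$ is a polynomial map and $R_\pm$ are univariate polynomials with coefficients in $\mathbb R^2$.

By Assumption 4.1(i), the polynomial $P+R_-(B)$ vanishes identically. Thus $G=R(B)$ on $U\cap\{B>0\}$, where $R=R_+-R_-$. Since $s>0$ there, $R$ has a lowest non-zero term $(\alpha,\beta)B^m$.

Divide the inequality of Assumption 4.1(ii) by $B^m$, and let $B\downarrow0$ with $v,p$ fixed. We obtain $M\alpha=v\beta$ for all $v$ in an interval. Hence $\alpha=\beta=0$, a contradiction. ∎

*Proof of part 2.* By Lemma 5.6, near $0$ the map $G$ is a selection of finitely many analytic maps $G_j$. If $G_j\not\equiv0$, let $Q_j$ be the lowest non-zero homogeneous term of its Taylor series at $0$, and let $m_j$ be its degree. If $G_j\equiv0$, put $m_j=\infty$.

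**Step 1: a generic ray.** The set $Z=\Omega\cap\{B=0\}$ is the graph $q=vp/u$ over an open subset of $\mathbb R^3$. Choose $\xi_0=(u_0,v_0,p_0,q_0)\in Z$ with the following two properties.

- **(G1)** If $|\nu|<k$ and $\partial^\nu Q_j(\xi_0)=0$, then $\partial^\nu Q_j$ vanishes on $Z$.
- **(G2)** If $Q_j=(\alpha_j,\beta_j)B^k$ with constants $\alpha_j,\beta_j$, then $\alpha_ju_0\ne\beta_jv_0$.

This is possible because the conditions exclude only finitely many nowhere dense subsets of $Z$.

Let $J$ be the set of indices that are active along some sequence $w_n\xi_n$ with $w_n\downarrow0$ and $\xi_n\to\xi_0$. As there are finitely many indices, there is a ball $U\subseteq\Omega$ around $\xi_0$ such that, for all small $w$, only indices from $J$ are active on $wU$.

Put $m=\min_{j\in J}m_j$. If $m\ge2k+1$, any $\xi\in U$ with $B(\xi)>0$ proves the assertion. We therefore assume $m\le2k$, and write $J_0=\{j\in J:m_j=m\}$.

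**Step 2: the leading terms are multiples of $B^k$.** Set
$$G^w(\xi)=w^{-m}G(w\xi),\qquad G_j^w(\xi)=w^{-m}G_j(w\xi).$$
As $w\downarrow0$, the maps $G_j^w$ converge on $U$, uniformly with all derivatives. The limit is $Q_j$ for $j\in J_0$, and $0$ for $j\in J\setminus J_0$.

Let $|\nu|<k$. By Lemma 5.6, $\partial^\nu G^w$ is a continuous selection of the maps $\partial^\nu G_j^w$, $j\in J$. It is therefore Lipschitz on $U$, with a constant $L$ independent of small $w$. It vanishes at $\xi_0$, because $G^w=0$ on $U\cap\{B<0\}$.

For $j\in J_0$, take a sequence $w_n\xi_n$ as in the definition of $J$. Then
$$|\partial^\nu Q_j(\xi_0)|=\lim_n|\partial^\nu G_j^{w_n}(\xi_n)|=\lim_n|\partial^\nu G^{w_n}(\xi_n)|\le\lim_nL|\xi_n-\xi_0|=0.$$
By (G1), all derivatives of $Q_j$ of order less than $k$ vanish on $Z$. Expanding $Q_j$ in powers of $q-vp/u$, we see that $B^k$ divides $u^eQ_j$ for some integer $e\geq0$. Since $B$ and $u$ are coprime, $B^k$ divides $Q_j$. As $Q_j\ne0$ has degree $m\le2k$, we conclude that
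$$m=2k,\qquad Q_j=(\alpha_j,\beta_j)B^k\quad\text{for all }j\in J_0.$$

**Step 3: these terms point in the wrong direction.** By (G2), there is $\xi=(u,v,p,q)\in U$ with $B(\xi)>0$, so close to $\xi_0$ that
$$|\alpha_ju-\beta_jv|>\omega(p/u)\,\frac{B(\xi)}u\,|\beta_j|\qquad\text{for all }j\in J_0.\tag{5.5}$$
Suppose that some $j\in J_0$ were active at $w\xi$ for arbitrarily small $w$. Evaluate Assumption 4.1(ii) at these points, divide by $w^{2k+1}B(\xi)^k$, and let $w\downarrow0$. This gives
$$|\alpha_ju-\beta_jv|\le\omega(p/u)\,\frac{B(\xi)}u\,\beta_j,$$
contrary to (5.5).

Hence, for small $w$, every index active at $w\xi$ has $m_j\ge2k+1$. Therefore $G(w\xi)=O(w^{2k+1})$. ∎

## References

Arora, R., A. Basu, P. Mianjy and A. Mukherjee (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

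Borel, É. (1897). Sur les zéros des fonctions entières. *Acta Mathematica* 20.

Brunck, F., C. Hertrich, K. Ruess, J. Stade and A. Yehudayoff (2026). Two ReLU layers is all you need. arXiv:2610.28587.

Carr, P. and D. B. Madan (2005). A note on sufficient conditions for no arbitrage. *Finance Research Letters* 2.

Cohen, S. N., C. Reisinger and S. Wang (2020). Detecting and repairing arbitrage in traded option prices. *Applied Mathematical Finance* 27.

Cousot, L. (2007). Conditions on option prices for absence of arbitrage and exact calibration. *Journal of Banking & Finance* 31.

Davis, M. H. A. and D. G. Hobson (2007). The range of traded option prices. *Mathematical Finance* 17.

Delzell, C. N., L. González-Vega and H. Lombardi (1993). A continuous and rational solution to Hilbert's 17th problem and several cases of the Positivstellensatz. In *Computational Algebraic Geometry*. Birkhäuser.

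*Exact neural representation of piecewise polynomials: optimal depth and function spaces* (2026). arXiv:2612.12557.

Gerhold, S. and I. C. Gülüm (2020). Consistency of option prices under bid-ask spreads. *Mathematical Finance* 30.

Henson, C. W. and L. A. Rubel (1984). Some applications of Nevanlinna theory to mathematical logic: identities of exponential functions. *Transactions of the American Mathematical Society* 282.

Hu, J., P. Jin and S. Xu (2026). Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856.

Kratsios, A., Y. Limmer, H. Buehler, B. Horvath and R. Saqur (2026). AFNO: Universal certifiably-arbitrage-free operator learning framework for European call-price surfaces. arXiv:2611.12899.

Li, B., S. Tang and H. Yu (2020). Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. *Communications in Computational Physics* 27.

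Neufeld, A., A. Papapantoleon and Q. Xiang (2023). Model-free bounds for multi-asset options using option-implied information and their exact computation. *Management Science* 69.

[NS] Neufeld, A. and J. Sester (2023). Neural networks can detect model-free static arbitrage strategies. arXiv:2306.16422.

Scholtes, S. (2012). *Introduction to Piecewise Differentiable Equations*. Springer.

Yang, C.-C. and H.-X. Yi (2003). *Uniqueness Theory of Meromorphic Functions*. Kluwer.
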